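\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\begin{document}

\title{Compound Poisson limits of a sum of independent\\
nearly critical INAR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many independent inhomogeneous INAR(1) processes, each with
coefficients $\varrho_n\to1$ and $\sum(1-\varrho_n)=\infty$, have to be added
if the sum is to converge in law to a prescribed compound Poisson distribution
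$\CP(\mu)$. The summands are not required to converge. One or two summands
give exactly the discrete self-decomposable laws, whereas every further summand
gives new limits. For Hermite laws the least number of summands is found
exactly. Finitely many summands suffice whenever $j\mu\{j\}$ is almost
decreasing. If $\mu$ has bounded mean excess (for instance, bounded support) or
satisfies a doubling condition, then this is also necessary, and the least
number is $\kappa+O(\sqrt\kappa)$. Here $\kappa$ is the largest factor by which
thinning can increase an atom of $\mu$, and the implied constant depends only
on the constant in the tail condition.

\emph{Keywords:} INAR(1) model; nearly critical process; superposition;
discrete self-decomposability; compound Poisson distribution

\emph{AMS Subject Classification:} Primary 60J80, Secondary 60E07; 60F05
\end{abstract}

\section{Introduction}

Let $d\in\NN$, and consider $d$ independent inhomogeneous first order
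integer-valued autoregressive (INAR(1)) processes
\[
 \begin{cases}
  X_{n,i}=\varrho_{n,i}\circ X_{n-1,i}+\varepsilon_{n,i}, & n\in\NN,\\
  X_{0,i}=0,
 \end{cases}
 \qquad i=1,\dots,d.
\]
Here $p\circ X$ is the number of successes in $X$ Bernoulli trials with success
probability $p$, the $\varepsilon_{n,i}$ take values in $\ZZ_+$, and all trials
and all $\varepsilon_{n,i}$ are independent. One may think of $d$ isolated
colonies. At time $n$ each member of colony $i$ survives with probability
$\varrho_{n,i}$, and a group of $\varepsilon_{n,i}$ immigrants arrives. We
always assume that every colony is nearly critical in the sense that
\begin{equation}\label{C}
 \varrho_{n,i}<1,\qquad \lim_{n\to\infty}\varrho_{n,i}=1,\qquad
 \sum_{n=1}^\infty(1-\varrho_{n,i})=\infty .
\end{equation}
Nothing is assumed about the immigration distributions.

Let $\cC_d$ be the class of probability distributions that occur as the weak
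limit of the total population
\[
 S_n:=X_{n,1}+\dots+X_{n,d}.
\]
Adding a colony without immigration shows that $\cC_d\subset\cC_{d+1}$. As we
shall see, each member of $\cC_d$ is a compound Poisson distribution
$\CP(\mu)$, with generating function $\exp\{\sum_j\mu\{j\}(z^j-1)\}$, where
$\mu$ is a finite measure on $\NN$. Our subject is the number
\[
 N(\mu):=\inf\{d:\CP(\mu)\in\cC_d\}\in\NN\cup\{\infty\}.
\]

The INAR(1) model of Al-Osh and Alzaid \cite{AA} is built on the thinning
operator of Steutel and van Harn \cite{SH}. Gy\"orfi, Isp\'any, Pap and Varga
\cite{GIPV} obtained Poisson and compound Poisson limits for a single process
satisfying \eqref{C}, and conjectured that all compound Poisson laws arise as
limits. Their theorems were extended to other offspring distributions by Kevei
\cite{K} and by Kevei and Kubatovics \cite{KK1,KK2}, and to several types by
Gy\"orfi et al.\ \cite{GIKP}. These papers give sufficient conditions for the
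convergence of the process, or of the whole vector of types. Barczy et al.\
\cite{BNP} study normed sums of a growing number of stationary INAR(1)
processes with random coefficients.

Call $\mu$ \emph{monotone} if $j\mu\{j\}$ is non-increasing in $j$. Steutel and
van Harn \cite{SH} showed that the laws $\CP(\mu)$ with monotone $\mu$ are
precisely the discrete self-decomposable laws. These form the class $\cC_1$, so
the conjecture is false under \eqref{C}. This is the integer-valued counterpart
of L\'evy's theorem on the class $L$, and we claim no novelty for it. Since sums
of monotone measures are monotone, adding convergent processes gives nothing
new. However, $S_n$ may converge while its summands oscillate, and this
possibility does not appear to have been examined. The question resembles
Gnedenko's problem on normed sums whose terms have $r$ different distributions,
see Mason \cite{M}. Here the terms are arbitrary, and what is restricted is the
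number of norming sequences.

Section 2 reduces the question to a deterministic one. In Section 3 we prove two
inequalities for the members of $\cC_d$, which give $\cC_2=\cC_1$. In Section 4
we find $N(\mu)$ for all $\mu$ concentrated on $\{1,2\}$, and obtain
\[
 \cC_1=\cC_2\subsetneq\cC_3\subsetneq\cC_4\subsetneq\cdots .
\]
In Section 5 we show that $N(\mu)$ is finite if $\ell\mu\{\ell\}\le Kj\mu\{j\}$
for some constant $K$ and all $j\le\ell$. This condition is always necessary up
to a power of $\log(\ell-j+2)$. Under either of two tail assumptions it is
necessary as it stands, and we determine $N(\mu)$ to first order. The Appendix
contains the facts about thinning that we use.

\section{Preliminaries}

Let $\cM$ be the set of finite measures on $\NN$, regarded as a subset of
$\ell^1$ with norm $\|\cdot\|$. Convergence in $\cM$ is convergence in norm,
and $\delta_j$ is the unit mass at $j$. For $p\in[0,1]$ put
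\[
 T_p\nu\{j\}:=\sum_{\ell=j}^\infty\binom{\ell}{j}p^j(1-p)^{\ell-j}\nu\{\ell\},
 \qquad
 A\nu\{j\}:=(j+1)\nu\{j+1\}-j\nu\{j\},\qquad j\in\NN .
\]
The basic properties of these operators are listed in Lemma \ref{thin}. In
particular, $T_p\nu\to\nu$ as $p\to1$, uniformly on compact sets.

Write $\varrho_{[k,n],i}:=\prod_{\ell=k+1}^n\varrho_{\ell,i}$, let
$\iota_{n,i}\{j\}:=\PP(\varepsilon_{n,i}=j)$ for $j\in\NN$, and define
\[
 \mu_{n,i}:=\sum_{k=1}^nT_{\varrho_{[k,n],i}}\iota_{k,i},\qquad
 \mu_n:=\sum_{i=1}^d\mu_{n,i}.
\]
Thus $\mu_{n,i}\{j\}$ is the expected number of immigrant groups in colony $i$
that have exactly $j$ members alive at time $n$. We have
\begin{equation}\label{rec}
 \mu_{n,i}=T_{\varrho_{n,i}}\mu_{n-1,i}+\iota_{n,i},\qquad
 \mu_{b,i}\ge T_{\varrho_{[a,b],i}}\mu_{a,i}\quad\text{for }a\le b .
\end{equation}
The first lemma rests on the classical method of accompanying laws, which is
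also used in \cite{GIPV,K}.

\begin{Lem}\label{red}
The sequence $S_n$ converges in law if and only if $\mu_n$ converges to some
$\mu\in\cM$. In this case the limit law is $\CP(\mu)$, and the following hold.
\begin{enumerate}
\item[\textup{(a)}] The set of all $\mu_{n,i}$ is relatively compact.
\item[\textup{(b)}] If $a_r\le b_r$, $a_r\to\infty$ and
 $\varrho_{[a_r,b_r],i}\to1$ for every $i$, then
 $\|\mu_{b_r,i}-\mu_{a_r,i}\|\to0$ for every $i$.
\item[\textup{(c)}] Each limit point $\nu$ of $(\mu_{n,i})_{n\in\NN}$ satisfies
 $T_p\nu\le\mu$ for all $p\in[0,1]$.
\end{enumerate}
\end{Lem}

\begin{proof}
Suppose first that $\mu_n\to\mu$. Then (a) follows from
$0\le\mu_{n,i}\le\mu_n$. In (b), the differences
$\mu_{b_r,i}-T_{\varrho_{[a_r,b_r],i}}\mu_{a_r,i}$ are non-negative, and by (a)
their sum over $i$ is $\mu_{b_r}-\mu_{a_r}+o(1)\to0$. Hence each of them tends
to $0$, which proves (b). For consecutive indices this gives
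\begin{equation}\label{null}
 \|\iota_{n,i}\|\to0,\qquad i=1,\dots,d .
\end{equation}
For $p\in(0,1)$ let $b_i(n)$ be the first $b$ with $\varrho_{[n,b],i}\le p$. By
\eqref{C} it exists, and $\varrho_{[n,b_i(n)],i}\to p$. So \eqref{rec} yields
(c), the cases $p=0,1$ being trivial.

Next we check that \eqref{null} also holds if $S_n$ converges in law. Let $F_n$
be the generating function of $S_n$. Then $F_n\to F$ uniformly on $[0,1]$, with
$F>0$ on $(0,1]$. Conditioning on time $n-1$ gives
\[
 F_n(1/2)\le F_{n-1}\Big(1-\tfrac12\min_i\varrho_{n,i}\Big)
 \prod_{i=1}^d\Big(1-\tfrac12\|\iota_{n,i}\|\Big),
\]
so the product tends to $1$.

We may therefore assume \eqref{null} in proving the equivalence. The immigrant
groups evolve independently, hence (see \cite[Lemma 1]{GIPV})
\[
 F_n(z)=\prod_{i=1}^d\prod_{k=1}^n
 \Big(1-\sum_{j=1}^\infty(1-z^j)\,T_{\varrho_{[k,n],i}}\iota_{k,i}\{j\}\Big).
\]
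For fixed $k$ we have $\varrho_{[k,n],i}\to0$. Together with \eqref{null} this
shows that $\max_{k\le n}\|T_{\varrho_{[k,n],i}}\iota_{k,i}\|\to0$, and so
\begin{equation}\label{log}
 -\log F_n(z)=(1+o(1))\sum_{j=1}^\infty(1-z^j)\mu_n\{j\},\qquad z\in[0,1].
\end{equation}
Thus $\mu_n\to\mu$ implies that $S_n$ converges to $\CP(\mu)$. Conversely, if
$F_n\to F$, then \eqref{log} gives
\[
 \limsup_{n\to\infty}\sum_{j\ge m}\mu_n\{j\}\le\frac{-\log F(z)}{1-z^m},
 \qquad m\in\NN,\quad z\in(0,1).
\]
Letting $m\to\infty$ and then $z\to1$, we see that $(\mu_n)$ is bounded and has
uniformly small tails. It is therefore relatively compact, and by \eqref{log}
it has only one limit point.
\end{proof}

The second lemma is our tool for constructing processes. A \emph{state} is a
vector $(\nu_1,\dots,\nu_d)\in\cM^d$, and its \emph{total} is $\sum_i\nu_i$. A
\emph{move} is a continuous curve of states $(\nu_1(s),\dots,\nu_d(s))$,
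$s\in[a,b]$, with constant total, such that
\begin{equation}\label{move}
 \nu_i(s')\ge T_{q_i(s')/q_i(s)}\,\nu_i(s),\qquad a\le s<s'\le b,
\end{equation}
for some continuous non-increasing functions $q_i$ on $[a,b]$ that are positive
on $[a,b)$. In words, each colony is thinned at its own speed, and immigration
keeps the total fixed. A \emph{cycle} is a finite succession of moves, each
starting where the previous one ends, with two properties: the last state is a
permutation of the first, and for each $i$ the $i$th coordinate is monotone at
an endpoint of some move. Note that the zero measure is monotone.

\begin{Lem}\label{cycle}
If $\mu^{(r)}\to\mu$ and each $\mu^{(r)}$ is the total of a cycle in $\cM^d$,
then $\CP(\mu)\in\cC_d$.
\end{Lem}

\begin{proof}
By repeating a cycle with permuted labels, we may assume that it returns exactly
to its first state. All states involved lie in one compact set. Passing to a
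subsequence, we may thus assume that the distances between the first states of
consecutive cycles are summable.

By a \emph{step} we mean a passage from a state $(\nu_i)$ to a state $(\nu_i')$,
together with coefficients $p_i\in(0,1]$. Its \emph{defect} is
$\sum_i\|(T_{p_i}\nu_i-\nu_i')^+\|$. We cut the $r$th cycle into finitely many
steps, with coefficients larger than $1-2^{-r}$ and with total defect less than
$2^{-r}$, as follows. For a move on $[a,b]$ choose $b'<b$ close to $b$. On
$[a,b']$ use a fine partition and the coefficients in \eqref{move}; these steps
have no defect. Pass from $b'$ to $b$ in one step with all coefficients equal to
$1$. Next, for each $i$, at a state whose $i$th coordinate is monotone insert
$2^{r+1}$ steps that leave the state unchanged, with $p_i=1-2^{-r-1}$ and the
other coefficients equal to $1$. By Lemma \ref{thin}(iii) they have no defect.
Join consecutive cycles by single steps with coefficients $1$. Finally, lower
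all coefficients below $1$, by so little that they still tend to $1$ and the
defects remain summable.

We obtain coefficients $\varrho_{n,i}$ satisfying \eqref{C} and states
$(\nu_{n,i})_{i\le d}$ with $\sum_i\nu_{n,i}\to\mu$. Taking positive and
negative parts, write
\[
 \nu_{n,i}-T_{\varrho_{n,i}}\nu_{n-1,i}=\chi^+_{n,i}-\chi^-_{n,i},
 \qquad\text{where}\quad\sum_n\|\chi^-_{n,i}\|<\infty .
\]
Summing over $i$ and using compactness, we get $\|\chi^+_{n,i}\|\to0$. So for
some $n_0$ there are immigration distributions with $\iota_{n,i}=0$ for
$n\le n_0$ and $\iota_{n,i}=\chi^+_{n,i}$ for $n>n_0$. By \eqref{rec},
\[
 \mu_{n,i}-\nu_{n,i}=-T_{\varrho_{[n_0,n],i}}\nu_{n_0,i}
 +\sum_{k=n_0+1}^nT_{\varrho_{[k,n],i}}\chi^-_{k,i},
\]
which tends to $0$ by dominated convergence. Hence $\mu_n\to\mu$, and Lemma
\ref{red} applies.
\end{proof}

\section{Self-decomposable limit distribution: the case of two summands}

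We begin with two inequalities valid for any number $d\ge2$ of summands. Put
$c_j:=(1+1/j)^j$.

\begin{Thm}\label{nec}
If $d\ge2$ and $\CP(\mu)\in\cC_d$, then
\begin{align}
 \mu\{j+1\}&\le\Big(\frac{j}{j+1}+(d-2)c_j\Big)\mu\{j\}, && j\in\NN,
 \label{ratio}\\
 T_p\mu&\le(d-1)\mu, && p\in[0,1]. \label{dom}
\end{align}
\end{Thm}

\begin{proof}
Let $\mu_n\to\mu$ as in Lemma \ref{red}. Let $\varphi$ and $g$ be bounded linear
functionals on $\ell^1$ such that $\varphi\ge0$ on $\cM$ and
\[
 \varphi(T_{\ee^{-t}}\nu)-\varphi(\nu)=\int_0^tg(T_{\ee^{-s}}\nu)\,\dd s,
 \qquad t\ge0,\quad\nu\in\cM .
\]
We claim that
\begin{equation}\label{key}
 g(\mu)\le(d-2)G,\qquad
 G:=\sup\{g(\nu):\nu\in\cM,\ T_p\nu\le\mu\text{ for all }p\in[0,1]\}.
\end{equation}
Suppose instead that $g(\mu)=(d-2)G+5\eta$ with $\eta>0$, and write
$g_{n,i}:=g(\mu_{n,i})$. Parts (a) and (c) of Lemma \ref{red} give
$\limsup_ng_{n,i}\le G$. Hence, for large $n$,
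\begin{equation}\label{pair}
 g_{n,i}+g_{n,i'}>4\eta\qquad\text{whenever }i\ne i'.
\end{equation}
Put $t_{n,i}:=-\log\varrho_{n,i}$. By \eqref{rec} and compactness, for large $n$
we also have
\begin{equation}\label{growth}
 \varphi(\mu_{n+1,i})-\varphi(\mu_{n,i})
 \ge\int_0^{t_{n+1,i}}g(T_{\ee^{-s}}\mu_{n,i})\,\dd s
 \ge t_{n+1,i}\,(g_{n,i}-\eta/2).
\end{equation}
The sequence $\varphi(\mu_{n,i})$ is bounded, while every tail of
$\sum_nt_{n,i}$ diverges. So for each $i$ we have $g_{n,i}\le\eta$ infinitely
often. Applying this to $i=1,2$ and using \eqref{pair}, we see that $g_{n,1}$ is
infinitely often at most $\eta$ and infinitely often larger than $2\eta$. Its
increments tend to $0$ by Lemma \ref{red}(b). Hence there are $a_r<b_r$ with
$a_r\to\infty$ such that
\[
 g_{a_r,1}\to\eta,\qquad g_{b_r,1}>2\eta,\qquad
 \eta<g_{n,1}\le2\eta\quad\text{for }a_r\le n<b_r .
\]
For these $n$, \eqref{pair} shows that $g_{n,i}>\eta$ for \emph{all} $i$.
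Summing \eqref{growth}, we find
\[
 \frac{\eta}{2}\sum_{i=1}^d\sum_{n=a_r+1}^{b_r}t_{n,i}
 \le\varphi(\mu_{b_r})-\varphi(\mu_{a_r})\to0 .
\]
Now Lemma \ref{red}(b) gives $g_{b_r,1}-g_{a_r,1}\to0$. This contradiction
proves \eqref{key}.

By Lemma \ref{thin}(ii) we may take $\varphi(\nu)=\nu\{j\}$ and
$g(\nu)=A\nu\{j\}$. For $p=j/(j+1)$ we have
$T_p\nu\{j\}\ge(j+1)p^j(1-p)\nu\{j+1\}=\nu\{j+1\}/c_j$. Thus
$G\le(j+1)c_j\mu\{j\}$, and \eqref{key} gives \eqref{ratio}.

By the semigroup property we may also take, for $u>0$,
\[
 \varphi(\nu)=\int_0^uT_{\ee^{-s}}\nu\{j\}\,\dd s,\qquad
 g(\nu)=T_{\ee^{-u}}\nu\{j\}-\nu\{j\}.
\]
Then $G\le\mu\{j\}$, and \eqref{key} gives \eqref{dom}.
\end{proof}

\begin{Thm}\label{two}
We have $\cC_1=\cC_2=\{\CP(\mu):\mu\in\cM\text{ is monotone}\}$. In particular,
$N(\mu)$ never equals $2$.
\end{Thm}

\begin{proof}
For $d=2$, inequality \eqref{ratio} says that $\mu$ is monotone. Conversely, a
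constant curve at a monotone $\mu$ is a cycle with $d=1$.
\end{proof}

\section{Hermite limit distribution: the case of three or more summands}

The laws $\CP(\lambda_1\delta_1+\lambda_2\delta_2)$ with
$\lambda_1,\lambda_2\ge0$ are known as Hermite distributions.

\begin{Thm}\label{hermite}
Let $d\ge2$. Then
\[
 \CP(\lambda_1\delta_1+\lambda_2\delta_2)\in\cC_d
 \qquad\text{if and only if}\qquad
 \lambda_2\le\Big(2d-\frac72\Big)\lambda_1 .
\]
Moreover, for each $j\in\NN$ there is a law $\CP(\mu)\in\cC_d$ with $\mu\{j\}>0$
for which \eqref{ratio} is an equality.
\end{Thm}

\begin{Rem}
Thus $\cC_d\ne\cC_{d+1}$ for $d\ge2$, and
\[
 N(\lambda_1\delta_1+\lambda_2\delta_2)
 =\Big\lceil\frac{\lambda_2}{2\lambda_1}+\frac74\Big\rceil
 \qquad\text{for }\lambda_2>\frac{\lambda_1}{2}>0 .
\]
For $d=3$ the construction below works as follows. One colony consists of pairs,
and thinning it creates singletons. Another colony is thinned just fast enough
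to lose singletons at the same rate. The remaining colony collects new pairs.
Then the three colonies exchange roles.
\end{Rem}

\begin{proof}
Necessity is \eqref{ratio} with $j=1$. For $d=2$ the other assertions follow
from Theorem \ref{two}, so let $d\ge3$. Fix $j$, and put $p_0:=j/(j+1)$ and
$f(p):=c_j(j+1)p^j(1-p)$. The function $f$ increases from $0$ to $1$ on
$[0,p_0]$ and decreases to $0$ on $[p_0,1]$. Define
\[
 \tau:=\sum_{\ell=1}^{j-1}\frac{c_j(j+1)}{\ell}\,\delta_\ell,\qquad
 \alpha_p:=\tau+f(p)\delta_j+c_jp^{j+1}\delta_{j+1},\qquad p\in[0,1].
\]
Then $T_q\alpha_p\le\alpha_{pq}$. Indeed, at $j$ and $j+1$ equality holds,
because there $\alpha_p$ agrees with $T_p(c_j\delta_{j+1})$. Below $j$ the
inequality follows from Lemma \ref{thin}(iii), because
$\ell\alpha_p\{\ell\}\le c_j(j+1)$ for all $\ell$.

For $s\in[0,1]$ define $u(s)\in[0,p_0]$ and $v(s)\in[p_0,1]$ by $f(u(s))=1-s$
and $f(v(s))=s$. Both functions are continuous and decreasing, so
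\[
 w(s):=1+p_0^{j+1}-u(s)^{j+1}-v(s)^{j+1}
\]
increases from $0$ to $1$. Consider the curve
\[
 \big(\alpha_{u(s)},\ \alpha_{v(s)},\
 \underbrace{\alpha_1,\dots,\alpha_1}_{d-3},\ \tau+c_jw(s)\delta_{j+1}\big).
\]
Its total is the constant measure
\[
 \mu=d\tau+\delta_j+\Big(\frac{j}{j+1}+(d-2)c_j\Big)\delta_{j+1},
\]
and \eqref{move} holds with $q_1=u$, $q_2=v$ and $q_i=1$ for $i\ge3$. This move
leads from $(\alpha_{p_0},\alpha_1,\dots,\alpha_1,\tau)$ to its cyclic shift
$(\tau,\alpha_{p_0},\alpha_1,\dots,\alpha_1)$. Since $\tau$ is monotone, $d$
such moves form a cycle. By Lemma \ref{cycle}, equality is attained in
\eqref{ratio}.

For $j=1$ the total is $\delta_1+(2d-7/2)\delta_2$. A cycle remains a cycle if
it is multiplied by a non-negative constant, or if a fixed non-negative multiple
of $\delta_1$ is added to every coordinate. This yields all the Hermite laws in
the statement.
\end{proof}

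\section{General compound Poisson limit distribution}

For $\mu\in\cM$ define, with $\inf\emptyset=\infty$,
\begin{align*}
 \kappa=\kappa(\mu)&:=\inf\{c\ge1:T_p\mu\le c\mu\text{ for all }p\in[0,1]\},\\
 K=K(\mu)&:=\inf\{c\ge1:\ell\mu\{\ell\}\le c\,j\mu\{j\}
 \text{ for all }j\le\ell\}.
\end{align*}
The sequence $j\mu\{j\}$ is called \emph{almost decreasing} if $K<\infty$. By
Lemma \ref{thin}(iii) we have $\kappa\le K$. For monotone $\mu$ we have
$N(\mu)=\kappa=K=1$.

\begin{Thm}\label{general}
If $\mu\in\cM$ is not monotone, then
\[
 \kappa+1\le N(\mu)\le
 \min\big\{\lceil K\rceil+2,\ \kappa+2\sqrt K+7\big\}.
\]
\end{Thm}

\begin{Rem}
The upper bounds rest on Lemma \ref{exchange}. Two colonies with irregular
contents can be emptied simultaneously if their sum is monotone, and a suitable
partner for a given colony can be prepared in advance. In this way one monotone
colony and two empty ones can renew any colony of smaller content.
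\end{Rem}

\begin{proof}
The lower bound follows from Theorem \ref{two} and \eqref{dom}. Let $K<\infty$,
and define $\sigma$ by $j\sigma\{j\}:=\min_{\ell\le j}\ell\mu\{\ell\}$. Then
$\sigma$ is monotone and $\sigma\le\mu\le K\sigma$.

For the first upper bound put $B:=\lceil K\rceil-1\ge1$ and
$\gamma:=(\mu-\sigma)/B\le\sigma$. Start from the state
$(\sigma,\gamma,\dots,\gamma,0,0)$ with $B$ copies of $\gamma$. Lemma
\ref{exchange}, with $\sigma'=\sigma$ and $\gamma'=\gamma$, transfers one copy
of $\gamma$ to an empty coordinate and empties its old place. Doing this once
for each of the $B$ copies gives a cycle with total $\mu$. Hence
$N(\mu)\le B+3$.

For the second bound put $B:=\lfloor\sqrt K\rfloor+1$ and
$W:=\lceil\kappa\rceil+B$, so that $W+B+4\le\kappa+2\sqrt K+7$. As $K<\infty$,
the support of $\mu$ is an initial segment of $\NN$. By Lemma \ref{cycle} it is
enough to find, for each $J$ in the support, a cycle in $\cM^{W+B+4}$ whose
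total is the restriction of $\mu$ to $\{1,\dots,J\}$.

From now on $\mu$ and $\sigma$ denote these restrictions, while $\kappa$ and $K$
keep their values. We still have $T_p\mu\le\kappa\mu$. Replace $\sigma\{j\}$ by
$\theta^j\sigma\{j\}$, with $\theta<1$ so close to $1$ that
$K':=K\theta^{-J}<B^2$. Then $\sigma$ lies in the open cone $\cU_J$ of Lemma
\ref{follow}, $\sigma\le\mu$, and $T_p\mu\le K'T_p\sigma\le K'\sigma$. Define
\[
 \beta\{j\}:=\frac1W\max_{p\in[0,1]}T_p\mu\{j\},\qquad
 \tau:=\frac BW\,\sigma,\qquad
 \omega:=\frac{\mu-\beta-\tau}{W}.
\]
Since $\beta+\tau\le(\kappa+B)\mu/W\le\mu$, we have $\omega\ge0$. Moreover,
$T_p\omega\le\beta$ for all $p$, and $\beta/B\le(K'/B^2)\tau$. So $\tau$ has a
convex neighbourhood $V\subset\cU_J$ all of whose members dominate $\beta/B$.

Let $\zeta(s):=T_{1-s}\omega$ for $s\in[0,1]$ and $\zeta(s):=(s-1)\omega$ for
$s\in[1,2]$, and put $\gamma(s):=(\beta-\zeta(s))/B$. Then
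$0\le\gamma(s)\le\beta/B$. The states
\[
 \Sigma(s):=\big(\zeta(s),\ \underbrace{\omega,\dots,\omega}_{W},\ \tau,\
 \underbrace{\gamma(s),\dots,\gamma(s)}_{B},\ 0,\ 0\big)
\]
have total $\mu$, and $\Sigma(2)=\Sigma(0)$. Divide $[0,1]$ and $[1,2]$ into
intervals $[a,b]$ so short that $\tau+\zeta(a)-\zeta(s)\in V$ for $s\in[a,b]$.

We pass from $\Sigma(a)$ to $\Sigma(b)$ in two stages. First let the first
coordinate follow $\zeta(s)$, let the coordinate holding $\tau$ follow
$\tau+\zeta(a)-\zeta(s)$, and keep the others fixed. This is a move: take
$q_1(s)=1-s$ on $[0,1]$ and $q_1=1$ on $[1,2]$, and use Lemma \ref{follow} for
the other moving coordinate. Then apply Lemma \ref{exchange} $B$ times, with
that coordinate as the monotone one, to replace each $\gamma(a)$ by $\gamma(b)$.
Each application subtracts $(\zeta(a)-\zeta(b))/B$ from the monotone coordinate.
Hence it stays in $V$, so that the hypotheses of the lemma hold, and it ends at
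$\tau$. We have reached $\Sigma(b)$ up to a permutation of the last $B+2$
coordinates.

After all the intervals we are back at a permutation of $\Sigma(0)$. The first
coordinate and the last $B+3$ coordinates have each been monotone at an endpoint
of a move. Repeating the procedure with each of the other $W$ copies of $\omega$
in the role of the first coordinate, we obtain the required cycle.
\end{proof}

It remains to compare $K$ with $\kappa$.

\begin{Thm}\label{criterion}
Let $\mu\in\cM$. If $N(\mu)<\infty$, then $\kappa<\infty$ and
\begin{equation}\label{polylog}
 \ell\mu\{\ell\}\le(4\kappa)^{34}
 \big(\log_2(\ell-j+2)\big)^{\log_2(2\kappa)}\,j\mu\{j\},\qquad j\le\ell .
\end{equation}
Next, let $\mu\in\cM$ satisfy one of the following conditions with a constant
$L\ge1$:
\begin{enumerate}
\item[\textup{(i)}]
 $\sum_{\ell\ge j}(\ell-j)\mu\{\ell\}\le L\sum_{\ell\ge j}\mu\{\ell\}$
 for all $j\in\NN$ \textup{(bounded mean excess)};
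\item[\textup{(ii)}]
 $\mu\{\ell\}\le L\mu\{m\}$ whenever $\ell\le m\le2\ell$ \textup{(doubling)}.
\end{enumerate}
Then $N(\mu)<\infty$ if and only if $j\mu\{j\}$ is almost decreasing, and
\[
 \kappa\le N(\mu)\le\kappa+7L\sqrt\kappa+7 .
\]
\end{Thm}

\begin{Rem}
Condition (ii) holds if $\mu\{j\}$ is positive and regularly varying. Condition
(i) holds with $L=J$ if $\mu$ is concentrated on $\{1,\dots,J\}$. So a non-zero
measure of bounded support has $N(\mu)<\infty$ exactly when its support is of
the form $\{1,\dots,J\}$. In particular, $\bigcup_d\cC_d$ is a weakly dense
proper subset of the compound Poisson laws.
\end{Rem}

\begin{proof}
Since $\kappa\le N(\mu)$ and $\kappa\le K$, we may assume $\kappa<\infty$. Put
$k_j:=j\mu\{j\}$. With $Y=Y_{j,p}$ as in Lemma \ref{thin}, we have
\begin{equation}\label{super}
 \EE k_Y\le\kappa k_j,\qquad j\in\NN,\quad p\in(0,1].
\end{equation}
For $j<\ell$ choose $p$ with $\PP(Y\le\ell-1)=1/2$. If $Y>2\ell-2$, then each of
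two disjoint blocks of $\ell-1$ trials contains fewer than $j$ successes, and
this has probability $1/4$. So $\PP(\ell\le Y<2\ell)\ge1/4$, and
\begin{equation}\label{block}
 \min_{\ell\le m<2\ell}k_m\le4\kappa k_j,\qquad j\le\ell,
\end{equation}
the case $j=\ell$ being trivial.

To prove \eqref{polylog}, fix $\ell$ and put, for $r\in\ZZ_+$,
\[
 w_r:=16\cdot2^{2^r},\qquad
 M_r:=\min\{k_m:\max(\ell/2,\ell-w_r)\le m\le\ell\}.
\]
For $p=j/(j+1)$ we have $\PP(Y=j+1)=p^{j+1}\ge1/4$. Hence
$k_{j+1}\le4\kappa k_j$, and $k_\ell\le(4\kappa)^{32}M_0$. If $j\ge\ell/2$ and
$w_r<\ell-j\le w_{r+1}$, choose $p$ so that $\EE Y=j/p=\ell-w_r/2$. The variance
of $Y$ is then $(\EE Y-j)\EE Y/j\le2w_{r+1}=w_r^2/8$. By Chebyshev's inequality,
$\PP(\ell-w_r\le Y\le\ell)\ge1/2$, so \eqref{super} gives $M_r\le2\kappa k_j$.
Consequently $M_r\le2\kappa M_{r+1}$.

Now let $j\le\ell$ and $r:=\lceil\log_2\log_2(\ell-j+2)\rceil$, so that
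$w_r\ge\ell-j$. Then $M_r\le4\kappa k_j$. This is clear if $j\ge\ell/2$, and
otherwise it follows from \eqref{block} with $\lceil\ell/2\rceil$ in place of
$\ell$. Thus $k_\ell\le(4\kappa)^{33}(2\kappa)^rk_j$, which implies
\eqref{polylog}.

Since $2\sqrt{\ee}\,(L+1)\le7L$, the remaining assertions follow from Theorem
\ref{general} once we show that
\begin{equation}\label{Kk}
 K\le\ee(L+1)^2\kappa .
\end{equation}
Under (ii), inequality \eqref{block} gives $K\le4L\kappa$, which is enough.
Under (i), fix $j$ and put $\theta:=j/L$. For $\ell\ge j$ the beta integral
gives
\[
 \int_0^1\binom{\ell}{j}p^j(1-p)^{\ell-j}\,\theta p^{\theta-1}\,\dd p
 =\frac{\theta}{j+\theta}\prod_{m=j+1}^{\ell}\frac{m}{m+\theta}
 \ge\frac1{L+1}\Big(\frac{L}{L+1}\Big)^{\ell-j}.
\]
Integrate $T_p\mu\{j\}\le\kappa\mu\{j\}$ against the probability density
$\theta p^{\theta-1}$. By Jensen's inequality and (i),
\[
 \kappa\mu\{j\}\ge\frac1{L+1}\Big(\frac{L}{L+1}\Big)^{L}\sum_{m\ge j}\mu\{m\}
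 \ge\frac1{\ee(L+1)}\sum_{m\ge j}\mu\{m\}.
\]
On the other hand, (i) yields
$k_\ell\le j(\ell-j+1)\mu\{\ell\}\le j(L+1)\sum_{m\ge j}\mu\{m\}$ for
$\ell\ge j$. Together these prove \eqref{Kk}.
\end{proof}

\begin{Ex}\label{ex}
Without a tail condition, $\kappa<\infty$ does not imply $N(\mu)<\infty$. Let
$h(x):=1/\log(x+2)$ for $x\ge0$ and $h(x):=0$ for $x<0$, and define
\[
 j\mu\{j\}:=\sum_{r=1}^\infty\frac{h(2^r-j)}{r!},\qquad j\in\NN .
\]
Then $\|\mu\|\le h(0)\sum_r(r+1)/r!<\infty$, and
\begin{equation}\label{local}
 \lim_{r\to\infty}2^rr!\,\mu\{2^r-x\}=h(x),\qquad x\in\ZZ_+ .
\end{equation}

To see that $\kappa<\infty$, it suffices to show that
$\EE h(2^r-Y_{j,p})\le Ch(x)$ with $x:=2^r-j$ and an absolute constant $C$. This
is clear for $x<16$. For $x\ge16$, Lemma \ref{thin}(iv) gives
\[
 \EE h(2^r-Y_{j,p})
 \le h(x^{1/4})+h(0)\,\PP(0\le2^r-Y_{j,p}\le x^{1/4})
 \le4h(x)+\frac{2h(0)x^{1/4}}{\sqrt{x/2}}\le Ch(x).
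\]

Suppose that $\CP(\mu)\in\cC_d$. Fix $r$, put $p:=\exp(-2^{-r})$, and define
$b_i(n)$ as in the proof of Lemma \ref{red}. After relabelling the colonies and
passing to a subsequence, we have $b_1(n)\le\dots\le b_d(n)$,
$\mu_{n,i}\to\nu_i$ and $\varrho_{[n,b_m(n)],i}\to p_{m,i}$. Here $p_{m,m}=p$,
and $p_{m,i}\ge p$ for $i\ge m$. By \eqref{rec},
$\sum_{i\ge m}T_{p_{m,i}}\nu_i\le\mu=\sum_i\nu_i$, that is,
\begin{equation}\label{order}
 \sum_{i\ge m}\big(T_{p_{m,i}}\nu_i-\nu_i\big)\le\sum_{i<m}\nu_i,
 \qquad m=1,\dots,d.
\end{equation}
Let $j<\ell\le2^r$ and $I:=\{j,\dots,\ell-1\}$. For $0\le u\le2^{-r}$, Lemmas
\ref{thin}(ii) and \ref{red}(c) give
\[
 (T_{\ee^{-u}}\nu_i-\nu_i)(I)
 =\int_0^u\big(\ell\,T_{\ee^{-s}}\nu_i\{\ell\}-j\,T_{\ee^{-s}}\nu_i\{j\}\big)\dd s
 \ge(1-\ee^{-u\ell})\nu_i\{\ell\}-\mu\{j\}.
\]
So \eqref{order} implies
$(1-p^\ell)\nu_m\{\ell\}\le d\mu\{j\}+\sum_{i<m}\nu_i(I)$. The $\nu_m$ depend on
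$r$; put $y_m(x):=\limsup_{r}2^rr!\,\nu_m\{2^r-x\}$. Taking $\ell=2^r-x$ and
$j=2^r-x'$, we obtain from \eqref{local}
\[
 (1-\ee^{-1})\,y_m(x)\le d\,h(x')+\sum_{i<m}\ \sum_{x<v\le x'}y_i(v),
 \qquad 0\le x<x'.
\]
Since $h(x')\to0$ as $x'\to\infty$, induction on $m$ shows that every $y_m$
vanishes. But $\sum_my_m(0)\ge h(0)>0$ by \eqref{local}. Hence $N(\mu)=\infty$.
\end{Ex}

\noindent
\textbf{Open Problem.} We have not found an exact criterion for $N(\mu)<\infty$
when $\mu$ satisfies neither tail condition of Theorem \ref{criterion}. The
condition $K<\infty$ is sufficient, \eqref{polylog} is necessary, and by Example
\ref{ex} the condition $\kappa<\infty$ is too weak. It is also open whether
$N(\mu)-\kappa(\mu)$ is bounded over the measures with a fixed support
$\{1,\dots,J\}$. For $J=2$ it is, by Theorem \ref{hermite} and the bound
$\kappa\ge\lambda_2/(2\lambda_1)$.

\section{Appendix}

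For $j\in\NN$ and $p\in(0,1]$ let $Y_{j,p}$ be the time of the $j$th success in
Bernoulli trials with success probability $p$.

\begin{Lem}\label{thin}
Let $\nu\in\cM$ and $j\in\NN$.
\begin{enumerate}
\item[\textup{(i)}] The $T_p$ are positive linear contractions of $\ell^1$ with
 $T_pT_q=T_{pq}$ and $T_0=0$, the operator $T_1$ is the identity, and
 $(p,\nu)\mapsto T_p\nu$ is continuous.
\item[\textup{(ii)}]
 $T_{\ee^{-t}}\nu\{j\}-\nu\{j\}=\int_0^tAT_{\ee^{-s}}\nu\{j\}\,\dd s$
 for $t\ge0$.
\item[\textup{(iii)}] $j\,T_p\nu\{j\}=\EE\big(Y_{j,p}\,\nu\{Y_{j,p}\}\big)$ for
 $p>0$. If $\nu$ is monotone, then $T_p\nu\le T_q\nu\le\nu$ for $p\le q$.
\item[\textup{(iv)}] $\PP(Y_{j,p}=j+y)\le y^{-1/2}$ for $y\in\NN$.
\end{enumerate}
\end{Lem}

\begin{proof}
The measure $T_p\delta_\ell$ is the binomial law with parameters $\ell$ and $p$,
restricted to $\NN$. For $\nu=\delta_\ell$, statements (i) and (ii) are the
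semigroup property and the forward equation of the linear death process. They
extend to all $\nu$ by linearity and density.

The identity in (iii) follows from
\[
 \PP(Y_{j,p}=\ell)=\frac j\ell\binom{\ell}{j}p^j(1-p)^{\ell-j}.
\]
Since $Y_{j,p}\ge j$, it gives $T_p\nu\le\nu$ for monotone $\nu$, and then
$T_p\nu=T_qT_{p/q}\nu\le T_q\nu$.

For (iv) let $\ell=j+y$. The probability above is largest at $p=j/\ell$, where
Stirling's formula bounds it by $(j/\ell)\sqrt{\ell/(2\pi jy)}\le y^{-1/2}$.
\end{proof}

\begin{Lem}\label{exchange}
Let $\sigma,\sigma',\gamma,\gamma'\in\cM$, where $\sigma$ and $\sigma'$ are
monotone, $\sigma+\gamma=\sigma'+\gamma'$ and $\gamma'\le\sigma$. Then two moves
lead from $(\sigma,\gamma,0,0)$ to $(\sigma',0,\gamma',0)$.
\end{Lem}

\begin{proof}
Write $\gamma'=f\sigma$ with a function $f:\NN\to[0,1]$. Let $p$ decrease from
$1$ to $0$, first in
\[
 \big(T_p\sigma,\ \gamma,\ f\,(\sigma-T_p\sigma),\ (1-f)(\sigma-T_p\sigma)\big),
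\]
which ends at $(0,\gamma,\gamma',\sigma-\gamma')$, and then in
\[
 \big(\sigma'-T_p\sigma',\ T_p\gamma,\ \gamma',\ T_p(\sigma-\gamma')\big).
\]
Both totals are constant, the second because $\gamma+(\sigma-\gamma')=\sigma'$.
The coordinates of the form $T_p\nu$ satisfy \eqref{move} with $q_i=p$. By Lemma
\ref{thin}(iii) the others are non-negative and do not decrease along the curve,
so they satisfy \eqref{move} with $q_i=1$.
\end{proof}

\begin{Lem}\label{follow}
Let $\cU_J\subset\mathbb{R}^J$ be the open convex cone of measures $\tau$ on
$\{1,\dots,J\}$ with $A\tau\{j\}<0$ for all $j\le J$. If $\tau(s)$, $s\in[a,b]$,
is a continuously differentiable curve in $\cU_J$, then for some $u>0$
\[
 \tau(s')\ge T_{\ee^{-u(s'-s)}}\tau(s),\qquad a\le s<s'\le b .
\]
\end{Lem}

\begin{proof}
By compactness we can choose $u$ with $\dot\tau(s)-uA\tau(s)\ge0$ on $[a,b]$. On
$\mathbb{R}^J$ we have $T_{\ee^{-t}}=\ee^{tA}$. Hence, for $s\le s'$,
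\[
 \frac{\dd}{\dd s}\,T_{\ee^{-u(s'-s)}}\tau(s)
 =T_{\ee^{-u(s'-s)}}\big(\dot\tau(s)-uA\tau(s)\big)\ge0,
\]
and integration gives the statement.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AA}
M.~A. Al-Osh and A.~A. Alzaid.
First-order integer-valued autoregressive (INAR(1)) process.
\emph{J. Time Ser. Anal.} 8 (1987), 261--275.

\bibitem{BNP}
M. Barczy, F. Ned\'enyi and G. Pap.
Iterated limits for aggregation of randomized INAR(1) processes with Poisson
innovations. arXiv:1509.05149.

\bibitem{GIKP}
L. Gy\"orfi, M. Isp\'any, P. Kevei and G. Pap.
Asymptotic behavior of a multi-type nearly critical Galton--Watson processes
with immigration. arXiv:1307.7917.

\bibitem{GIPV}
L. Gy\"orfi, M. Isp\'any, G. Pap and K. Varga.
Poisson limit of an inhomogeneous nearly critical INAR(1) model.
arXiv:math/0703754.

\bibitem{K}
P. Kevei.
Asymptotics of nearly critical Galton--Watson processes with immigration.
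arXiv:1107.2440.

\bibitem{KK1}
P. Kevei and K. Kubatovics.
Nearly critical Galton--Watson processes. arXiv:2210.14694.

\bibitem{KK2}
P. Kevei and K. Kubatovics.
Functional limit theorem for branching processes in nearly degenerate varying
environment. arXiv:2412.03325.

\bibitem{M}
J.~D. Mason.
Convolutions of stable laws as limit distributions of partial sums.
\emph{Ann. Math. Statist.} 41 (1970), 101--114.

\bibitem{SH}
F.~W. Steutel and K. van Harn.
Discrete analogues of self-decomposability and stability.
\emph{Ann. Probab.} 7 (1979), 893--899.

\end{thebibliography}

\end{document}
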